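# Tight Approximation Exponents for $k$-Forest and Budgeted Generalized Steiner Tree with Node Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hajiaghayi and Jain proposed the prize-collecting generalized Steiner tree problem as a step towards two others. In *$k$-forest* one must connect $k$ of $h$ given pairs at minimum cost. In *budgeted generalized Steiner tree* one must connect the most profitable pairs within a budget. They also asked what happens when the costs are on the nodes.

For node costs we determine the approximation exponent of both problems in terms of $h$, assuming the randomized Exponential Time Hypothesis (ETH). We give an $\tilde O(h^{1/4})$-approximation for $k$-forest, and an $\tilde O(h^{1/3})$-approximation for the budgeted problem that exceeds the budget by a factor of at most $1+\delta$, for any fixed $\delta>0$. Under this hypothesis neither exponent can be lowered, even with costs in $\{0,1\}$. The lower bounds rest on an agreement theorem that allows many labels per variable, which we prove from the entropy of a random walk.

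For edge costs and $n$ terminals, we give a randomized $O(n^{1/3+\epsilon})$-approximation for the budgeted problem, again with budget factor $1+\delta$.

## 1 Introduction

A radio operator has a list of customers, each of whom wants two sites linked. Links run through relay towers. A tower has a construction cost, and once built it can serve any number of links. The operator's licence may require it to serve $k$ customers, in which case it wants the cheapest towers that do so. Alternatively its capital may be fixed, in which case it wants the largest revenue.

Formally, we are given a graph $G=(V,E)$, non-negative integer node costs $c_v$, and $h\ge2$ pairs $(s_i,t_i)$. The $n$ vertices that occur in pairs are the *terminals*. A *solution* is a vertex set $F$, of cost $\sum_{v\in F}c_v$. It *connects* a pair if one component of $G[F]$ contains both ends.

- In *$k$-forest* we seek a cheapest solution that connects at least $k$ pairs.
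- In *budgeted generalized Steiner tree (BGST)* each pair has a non-negative profit. We seek a solution of cost at most $B$ that maximizes the profit of the connected pairs.

Edge costs are the special case obtained by subdividing each edge and placing its cost on the new vertex.

### 1.1 Related work

Both problems, and their node-cost versions, are raised in the closing section of Hajiaghayi and Jain [12]. The prize-collecting problem has a constant-factor approximation with edge costs [12] and a logarithmic one with node costs [2].

For $k$-forest with edge costs, Gupta et al. [11] obtain ratio $O(\min\{\sqrt n,\sqrt k\})$, and Chlamtáč [5] obtains $n^{0.3+\epsilon}$. These algorithms rely on tours or tree embeddings, which do not preserve node costs. Node costs are covered by the $O(k^{1/2+\epsilon})$-approximation of Feldman, Kortsarz and Nutov [9] for directed graphs. In terms of $h$ this is exponent $1/2$.

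On stars, BGST is the quadratic knapsack problem, for which Taylor [16] gives ratio $O(n^{2/5+\epsilon})$. On stars with unit costs and profits it is densest $k$-subgraph [3, 8]. For general graphs we know of no published ratio below $\sqrt n$. When all pairs share a root, node costs allow logarithmic ratios if the budget may be exceeded by a factor of $2$ [15] or $1+\delta$ [2].

Under ETH, Manurangsi [14] excludes ratio $n^{1/(\log\log n)^{O(1)}}$ for densest $k$-subgraph. This does not exclude any fixed exponent. The evidence in [5] that $\sqrt k$ is optimal for $k$-forest comes from integrality gaps and an average-case conjecture. The closest work to our lower bound is by Dinur and Manurangsi [7]. They show under ETH that binary constraint problems on $K$ variables are hard to approximate within $K^{1-o(1)}$, and deduce hardness for directed Steiner network.

### 1.2 Our results

**Theorem 1** *With node costs, there are polynomial-time algorithms that give*

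1. *an $O(h^{1/4}\log^5h)$-approximation for $k$-forest;*
2. *for every $\delta\in(0,1]$, a BGST solution of cost at most $(1+\delta)B$ whose profit is within a factor $O(\delta^{-3}h^{1/3}\log^6h)$ of the optimum for budget $B$.*

**Theorem 2** *Assume randomized ETH and fix $\epsilon\in(0,1/4)$. With node costs in $\{0,1\}$, no randomized polynomial-time algorithm achieves*

1. *ratio $h^{1/4-\epsilon}$ for $k$-forest; or*
2. *ratio $h^{1/3-\epsilon}$ for BGST with unit profits, even if it may spend $h^{\epsilon/3}B$.*

**Theorem 3** *With edge costs, for all fixed $\epsilon,\delta>0$, a randomized polynomial-time algorithm finds a BGST solution of cost at most $(1+\delta)B$. With high probability its profit is within a factor $O(n^{1/3+\epsilon})$ of the optimum for budget $B$.*

The exponents in Theorem 2 refer to the number of pairs. The hard graphs have up to $h^{(\log\log h)^{O(1)}}$ vertices, so the theorem does not give a lower bound polynomial in $|V|$. We do not claim that Theorem 3 is tight.

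Theorems 1 and 2 come from the same trade-off. Suppose a tree of cost $B$ connects $k$ pairs. Up to logarithmic factors, we can connect $\sqrt k$ pairs at cost $B$, or $\min\{k,f^2k^2/h\}$ pairs at cost $fB$. In our hard instances, essentially nothing better than these two options is possible.

The first option uses the junction star-trees of [9]. The second rounds a junction LP in the style of [4] and then samples pieces of the result; sampling is used for edge costs in [5].

The reduction borrows two ideas from [7]: labels that satisfy random sets of clauses, and the propagation of agreement along short walks. It needs two further ingredients. Since no pair is compulsory, a solution may buy many labels for a few variables, and we control this with an entropy argument. We also hash the agreement tests to a small range, which brings the number of pairs down to the value that matches the algorithms.

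Theorem 3 combines a neighborhood argument in the style of [5, 8] with a clustering step that makes the optimum dense.

## 2 Preliminary Definitions

Logarithms are to base two, and $\tilde O$, $\tilde\Omega$ hide polylogarithmic factors. The cost of a path includes both ends. We write $d_r(v)$ for the cost of a cheapest $r$–$v$ path minus $c_r$. To *guess* a quantity is to try all of its polynomially many values and keep the best admissible outcome.

*Randomized ETH* states that for some $a>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $2^{aN}$. We use three published facts.

**Fact A** ([10]; see also [4]). Suppose each of $t$ terminals can separately send one unit of flow to $r$, with at most $x_v$ units through each vertex $v$. Then a tree containing $r$ and the terminals, of cost $O(\log(t+1))\sum_vc_vx_v$, can be found in polynomial time.

**Fact B** (sparsification [13] and Dinur's PCP [6]; see [7]). Under randomized ETH there are constants $c,\Delta,\eta>0$ with the following property. Consider 3-CNF formulas with $\nu$ clauses, in which each variable occurs in at least one and at most $\Delta$ clauses. No randomized algorithm running in time $2^{O(\nu/\log^c\nu)}$ distinguishes satisfiable formulas from those in which every assignment violates at least $\eta\nu$ clauses.

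**Fact C** ([1]). Given an $n$-point metric and $\lambda>0$, one can efficiently sample a partition into clusters of diameter at most $\lambda$. Two points at distance $d$ are separated with probability $O(d\log n/\lambda)$.

We also need a standard way to split a tree.

**Lemma 4** *For every $\lambda>0$, a tree of cost $C$ can be covered in polynomial time by at most $1+C/\lambda$ subtrees. Each subtree has a top vertex, and its other vertices cost at most $2\lambda$ in total.*

**Proof:** Root the tree. As long as one exists, take a lowest vertex $v$ whose proper descendants cost more than $\lambda$.

If the subtree of some child $u$ costs more than $\lambda$, output it with top $u$ and delete it. By the choice of $v$, its other vertices cost at most $\lambda$. Otherwise, some collection of child subtrees has total cost in $(\lambda,2\lambda]$. Output these together with top $v$, and delete them while keeping $v$.

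Each step deletes cost more than $\lambda$. What remains at the end is the last subtree. □

## 3 Cheap pieces from an LP relaxation

**Lemma 5** *Suppose a tree $T$ of cost at most $B$ contains $r$ and connects $k\ge1$ pairs. Given $r$ and $B>0$, we can find in polynomial time a set $Q$ of pairs and connected sets $F_1,\dots,F_p$, called pieces, such that:*

- *each piece contains $r$ and costs at most $3B$;*
- *the pieces cover all ends of pairs in $Q$;*
- *$|Q|=\Omega(k/\log h)$ and $p=O(|Q|\log^2h/k)$.*

**Proof:** Delete every vertex that has no path of cost at most $B$ to $r$. All of $T$ survives. Solve the following LP.

$$
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_i y_i\\
\text{subject to}\quad&\textstyle\sum_v c_vx_v\le B,\qquad 0\le x_v,\,y_i\le1,\\
&\text{each of } s_i,t_i \text{ can separately send } y_i \text{ units to } r \text{ under node capacities } x.
\end{aligned}
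$$

The tree $T$ shows that the value is at least $k$. Order the pairs so that $y_1\ge\dots\ge y_h$. Since $\sum_{j\le h}1/j=O(\log h)$, some $j$ has $jy_j=\Omega(k/\log h)$. Let $Q$ consist of the first $j$ pairs. As $y_j\le1$, we have $|Q|=\Omega(k/\log h)$.

Apply Fact A to $x/y_j$. This gives a tree spanning the ends of $Q$, of cost $O(B\log h/y_j)=O(B|Q|\log^2h/k)$. Split it by Lemma 4 with $\lambda=B$, and add to each subtree a cheapest path from its top to $r$. □

## 4 The Algorithms for node costs

The next lemma lets us pay separately for one end of each pair.

**Lemma 6** *Suppose a tree $T$ of cost at most $B$ connects $k\ge1$ pairs, and let $\theta=\lceil\sqrt k\rceil$. Then there is a vertex $r\in T$ for which some $\theta$ of these pairs satisfy $\sum d_r(t_i)\le8B$.*

**Proof:** Root $T$. While at least $\theta$ pairs are unassigned, take a lowest vertex $r$ whose subtree contains $t_i$ for at least $\theta$ unassigned pairs. Assign all of those pairs to $r$, as one group.

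A proper descendant of $r$ lies on fewer than $\theta$ of the group's $t_i$–$r$ paths, and on no path of a later group. Hence the values $d_r(t_i)$ of all assigned pairs sum to at most $\theta B$.

At least $k-\theta+1\ge k/2$ pairs are assigned, so some group has average value at most $2\theta B/k$. Its $\theta$ smallest values sum to at most $2\theta^2B/k\le8B$. □

**Algorithm A**

**Input:** An instance with node costs, a number $B>0$ and an integer $f\ge1$.

**Output:** Two solutions, $F'$ and $F''$.

1. Guess $r$. For each $i$ with $d_r(t_i)<\infty$, attach to $s_i$ a new leaf $s_i'$ of cost $d_r(t_i)$.
2. Apply Lemma 5 to the pairs $(s_i',r)$ with bound $9B$. Take a piece that contains the most new leaves.
3. Replace each leaf $s_i'$ of this piece by a cheapest $r$–$t_i$ path. Call the result $F'$.
4. Guess $r$ again, and apply Lemma 5 to the original instance with bound $B$.
5. Divide the pieces into $\lceil p/f\rceil$ bundles of at most $f$ pieces each. Let $F''$ be the union of two bundles, possibly equal, that connects the most pairs.

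**Lemma 7** *Suppose a tree of cost at most $B$ connects $k\ge1$ pairs. Then:*

- *$F'$ costs at most $27B$ and connects $\Omega(\sqrt k/\log^2h)$ pairs;*
- *$F''$ costs at most $6fB$ and connects $\Omega(\min\{k,f^2k^2/h\}/\log^4h)$ pairs.*

**Proof:** For the vertex $r$ of Lemma 6, some tree of cost at most $9B$ contains $r$ and $\theta$ new leaves. So the piece chosen in step 2 costs at most $27B$ and contains at least $|Q|/p=\Omega(\theta/\log^2h)$ new leaves. It contains $s_i$ whenever it contains $s_i'$. Step 3 therefore connects these pairs, and it does not raise the cost.

In step 5 all pieces contain $r$, so $F''$ connects at least $|Q|/\lceil p/f\rceil^2$ pairs. If $p\le f$, this is $\Omega(k/\log h)$. Otherwise it is at least
$$\frac{f^2|Q|}{4p^2}=\Omega\Big(\frac{f^2k^2}{|Q|\log^4h}\Big),$$
and $|Q|\le h$. □

The following reduction is proved in Appendix A.

**Lemma 8** *Let $\gamma\ge1$ be a constant and let $\rho\ge1$. Suppose a polynomial-time algorithm, given $B'$, returns a solution of cost at most $\gamma B'$. Suppose this solution connects at least $k/\rho$ pairs whenever some tree of cost at most $B'$ connects $k$ pairs.*

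*Then for every $\delta\in(0,1]$ we can find a BGST solution of cost at most $(1+\delta)B$ and profit $\Omega(\delta^3\,\mathrm{OPT}/(\rho\log^2h))$. The same holds within the class of edge-cost instances.*

**Proof of Theorem 1:** For BGST, run Algorithm A with $f=1$ and keep the better output. Since $\max\{\sqrt k,k^2/h\}\ge k/h^{1/3}$, Lemma 8 applies with $\rho=O(h^{1/3}\log^4h)$.

For $k$-forest, first buy all vertices of cost zero, and then proceed in rounds. In each round, remove the pairs already connected, and let $g>0$ be the number still required. Run Algorithm A for all $f\le h$ and all powers of two $1\le B\le2\sum_vc_v$. Buy the output that minimizes
$$\frac{\text{cost}}{\min\{g,\ \text{number of new pairs}\}}.$$

The optimum connects at least $g$ remaining pairs; mark exactly $g$ of them. Some component of the optimum contains $k'\ge1$ marked pairs and costs at most $k'\,\mathrm{OPT}/g$. Its cost is positive, so one value of $B$ bounds it within a factor of two.

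If $k'\le\sqrt h$, consider $F'$. Otherwise consider $F''$ with $f=\lceil\sqrt{h/k'}\rceil$. In both cases Lemma 7 bounds the displayed ratio by $O(h^{1/4}\log^4h)\,\mathrm{OPT}/g$. Summing over the rounds contributes a harmonic factor $O(\log h)$. □

## 5 The Reduction

Take a formula as in Fact B, with $\nu$ large. Fix $\epsilon\in(0,1/4)$ and define the constants $\kappa=\lceil10/\epsilon\rceil$ and $L=2^\kappa$. Put
$$\alpha=\log^{-c}\nu,\qquad R=\lceil2\alpha^{-L}\ln\nu\rceil,\qquad w=\lceil\nu/R^3\rceil,\qquad K=2^{\lceil\nu/R^4\rceil}.$$
Note that $R$ is polylogarithmic in $\nu$ and tends to infinity. Let $q$ be $K$ or $K^2$.

**Labels.** There are $K$ *left indices* and $K$ *right indices*. For each index $i$, form a set $C_i$ by including every clause independently with probability $\alpha$. Let $V_i$ be the set of variables occurring in $C_i$. A *label* of index $i$ is a pair $(i,\sigma)$, where $\sigma$ is an assignment to $V_i$ that satisfies $C_i$.

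**Pairs.** For each left index $i$ and right index $j$, choose independently a uniformly random function
$$g_{ij}:\{0,1\}^{V_i\cap V_j}\to\{1,\dots,q\}.$$
Create a pair $(s_{ijz},t_{ijz})$ for each $z\in\{1,\dots,q\}$. Thus $h=K^2q$.

**Graph.** Each label is a vertex of cost one. The terminals cost zero, and so does one further vertex adjacent to all labels. The remaining edges are as follows.

- A left label $(i,\sigma)$ is adjacent to $s_{ijz}$ for every $j$, where $z=g_{ij}(\sigma|_{V_i\cap V_j})$.
- A right label $(j,\sigma)$ is adjacent to $t_{ijz}$ for every $i$, where $z$ is given by the same formula.

We may assume that a solution contains all vertices of cost zero, and so identify it with its set of labels. It connects a pair exactly when it contains a neighbor of each end.

By a Chernoff bound, with probability $1-o(1)$ we have $|C_i|\le2\alpha\nu$ for every $i$. The reduction aborts if this fails. The graph then has size $2^{O(\alpha\nu)}\le2^\nu=h^{(\log\log h)^{O(1)}}$, and it is built in time $2^{O(\alpha\nu)}$.

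**Theorem 9** *If the formula is satisfiable, then some $2K$ labels connect $K^2$ pairs. If every assignment violates at least $\eta\nu$ clauses, then with probability $1-o(1)$ every set of $M\le K^2$ labels connects at most*
$$2K^\epsilon M+6M^2/q$$
*pairs.*

For the first statement, restrict a satisfying assignment to each $V_i$. The second statement is proved in Section 6.

**Proof of Theorem 2:** For $k$-forest take $q=K^2$ and $k=K^2$, so that $h=K^4$. On a satisfiable formula, an $h^{1/4-\epsilon}$-approximation connects $K^2$ pairs with at most $2K^{2-4\epsilon}$ labels. In the other case, that many labels connect at most $4K^{2-3\epsilon}+24K^{2-8\epsilon}<K^2$ pairs.

For BGST take $q=K$ and $B=2K$, so that $h=K^3$. On a satisfiable formula, the assumed algorithm connects at least $K^{1+3\epsilon}$ pairs with at most $2K^{1+\epsilon}$ labels. In the other case, that many labels connect at most $28K^{1+2\epsilon}$ pairs.

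So running either algorithm and checking its output distinguishes the two cases in time $2^{O(\alpha\nu)}$. This contradicts Fact B. □

## 6 Analysis

Fix a set of labels. Call a connected pair $(s_{ijz},t_{ijz})$ *genuine* if the set contains labels of indices $i$ and $j$ that have the same restriction to $V_i\cap V_j$, and $g_{ij}$ maps this restriction to $z$. Call the other connected pairs *accidental*.

**Lemma 10** *With probability $1-o(1)$, for every $M$, every set of $M$ labels has at most $6M^2/q+2\nu M$ accidental pairs.*

**Proof:** Fix the sets $C_i$, and fix a set of $M\ge1$ labels, $m_i$ of which have index $i$. For each $(i,j)$, let $A_{ij}$ and $B_{ij}$ be the sets of restrictions to $V_i\cap V_j$ of the labels of index $i$ and of index $j$, respectively.

The number of accidental pairs is at most the number of triples $(i,j,\tau)$ with $\tau\in B_{ij}\setminus A_{ij}$ and $g_{ij}(\tau)\in g_{ij}(A_{ij})$. Condition on the values of each $g_{ij}$ on $A_{ij}$. The number of triples is then a sum of independent indicators, with mean at most $\sum_{i,j}m_im_j/q\le M^2/q$.

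Such a sum reaches a value $t$ that is at least six times its mean with probability at most $2^{-t}$. So the bound fails for this set with probability at most $2^{-2\nu M}$. There are at most $2^{\nu M}$ sets of $M$ labels, and $\sum_{M\ge1}2^{-\nu M}=o(1)$. □

For genuine pairs we need just one property of the sets $C_i$.

**Lemma 11** *With probability $1-o(1)$, the following holds for all pairwise disjoint nonempty index sets $P_1,\dots,P_R$, each of size at most $L$:*

- *all but at most $w$ clauses belong to $\bigcup_t\bigcap_{i\in P_t}C_i$;*
- *all but at most $3w$ variables belong to $\bigcup_t\bigcap_{i\in P_t}V_i$.*

**Proof:** Fix $P_1,\dots,P_R$. Each clause is missed independently, with probability at most $(1-\alpha^L)^R\le\nu^{-2}$. So $w$ or more clauses are missed with probability at most $\nu^w\nu^{-2w}=\nu^{-w}$. There are at most $(2K+1)^{LR}=2^{O(w)}$ choices of index sets, and a union bound gives the first statement. Every missed variable occurs in a missed clause, which gives the second. □

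Assume from now on that this property holds, and let $D=K^\epsilon$. An *agreement graph* is a nonempty graph $\Gamma$ on at most $K^2$ labels such that:

1. adjacent labels agree on all their common variables;
2. the neighbors of each label have distinct indices;
3. every degree is at least $D$.

Many labels of $\Gamma$ may share an index. Call two labels *close* if they disagree on at most $3w$ of their common variables.

**Lemma 12** *Let $X_0,X_1,\dots$ be the stationary simple random walk on an agreement graph. For some integer $1\le s\le L/2$, the labels $X_0$ and $X_{2s}$ are close with probability at least $1/2$.*

**Proof:** We first choose $s$. Let $\phi(t)=H(X_t\mid X_0)$ be the conditional entropy, which lies in $[0,2\log K]$. By telescoping, some $s\in\{1,2,4,\dots,2^{\kappa-1}\}$ satisfies
$$\phi(2s)-\phi(s)\le\frac{2\log K}{\kappa}\le\frac{\epsilon\log K}{5}.\tag{1}$$

Next we show that few indices block all walks between two labels that are not close. Suppose labels $x,y$ are joined by $R$ walks of length $2s$ whose sets of interior indices $P_1,\dots,P_R$ are pairwise disjoint. Consider a common variable of $x$ and $y$ that lies in $\bigcap_{i\in P_t}V_i$. By property 1, it keeps its value along the $t$-th walk. Lemma 11 then shows that $x$ and $y$ are close.

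So if $x$ and $y$ are not close, a maximal family of such walks has fewer than $R$ members. Let $Z(x,y)$ be the set of their interior indices. Then $|Z(x,y)|\le RL$, and every $x$–$y$ walk of length $2s$ has an interior index in $Z(x,y)$. For close labels put $Z(x,y)=\emptyset$.

Finally we show that the random walk usually avoids these indices. Let $\mathcal E$ be the event that one of $X_1,\dots,X_s$ has its index in $Z(X_0,X_{2s})$. Let $\mu$ be the law of $(X_0,\dots,X_s,X_{2s})$. Let $\mu'$ be the law obtained by redrawing $X_{2s}$ from its conditional law given $X_0$, independently of $X_1,\dots,X_s$.

Under $\mu'$, conditioning on $X_0$ and $X_{2s}$ fixes $Z$ and leaves the first $s$ steps a simple random walk. By properties 2 and 3,
$$\mu'(\mathcal E)\le sRL/D\le RL^2/D.$$
By the Markov property and stationarity,
$$\mathrm{KL}(\mu\,\|\,\mu')=I(X_1,\dots,X_s;\,X_{2s}\mid X_0)=\phi(2s)-\phi(s).$$
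Data processing, applied to the indicator of $\mathcal E$, gives $\mathrm{KL}(\mu\|\mu')\ge\mu(\mathcal E)\log\big(D/(RL^2)\big)-1$. Together with (1), this yields
$$\mu(\mathcal E)\le\frac{(\epsilon/5)\log K+1}{\epsilon\log K-\log(RL^2)}\le\frac14.$$

The walk is reversible, so the same bound holds for $X_s,\dots,X_{2s-1}$. If $X_0$ and $X_{2s}$ are not close, at least one of these two events occurs. □

**Lemma 13** *If an agreement graph exists, then some assignment violates only $o(\nu)$ clauses.*

**Proof:** In Lemma 12, fix $X_1,\dots,X_{2s-1}$ so that the ends remain close with conditional probability at least $1/2$. The ends are now independent and uniform on the neighborhoods of $X_1$ and $X_{2s-1}$.

Draw $a_1,\dots,a_R$ from the first neighborhood and $b_1,\dots,b_R$ from the second, uniformly and independently. By two applications of Jensen's inequality, every $a_t$ is close to every $b_u$ with probability at least $2^{-R^2}$. One of the two lists contains a repetition with probability at most $R^2/D<2^{-R^2}$. Hence there are lists without repetitions in which all these pairs are close. By property 2, each list has $R$ distinct indices.

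Define an assignment $\sigma$ by giving each variable its value in the first $b_u$ that assigns it. Lemma 11, applied to singleton index sets, shows that at most $3w$ variables are left over. Set them arbitrarily. Each $a_t$ then differs from $\sigma$ on at most $3w(R+1)$ variables.

By Lemma 11 again, all but $w$ clauses belong to the clause set of some $a_t$. The assignment $\sigma$ satisfies such a clause unless it differs from $a_t$ on one of the clause's variables. So $\sigma$ violates at most $w+3\Delta wR(R+1)=O(\nu/R)$ clauses. □

**Proof of Theorem 9, second statement:** Take a set of $M\le K^2$ labels. For each genuine pair, choose two labels that witness it and join them by an edge.

The resulting graph has property 1. A left label of index $i$, together with a right index $j$, determines $z$, and only one edge was chosen for $(i,j,z)$. The same is true for right labels. Hence distinct genuine pairs give distinct edges, and property 2 holds.

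Suppose there were more than $DM$ edges. Repeatedly deleting vertices of degree less than $D$ would leave an agreement graph. By Lemma 13, this contradicts the assumption on the formula.

So there are at most $K^\epsilon M$ genuine pairs. Add the bound of Lemma 10 and use $2\nu\le K^\epsilon$. □

## 7 Edge costs

We now prove Theorem 3. We work in a metric space $X$ with at most $n$ points. Pairs are distinct elements of $X\times X$, and their two ends may coincide. The *length* of a set $U\subseteq X$ is the length of its minimum spanning tree. The set *collects* the pairs that have both ends in $U$.

The first lemma is useful when the optimum collects many pairs per point.

**Lemma 14** *Suppose a set $U$ of $u$ points has length at most $B$ and collects at least $m\ge1$ pairs. Then we can find, in polynomial time, a set of length at most $6B$ that collects $\tilde\Omega(m^{3/2}/\sqrt{nu})$ pairs.*

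**Proof:** Guess $r\in U$. Call a set *cheap* if it contains $r$ and has length at most $3B$. We use two subroutines.

The *oracle* takes integer weights $0\le\omega(x)\le n$. It applies Lemma 5 to the subdivided complete graph on $X$, with $\omega(x)$ copies of the pair $(x,r)$. The best piece gives a cheap set of weight at least $\omega(U)/\ell$, where $\ell=O(\log^2n)$.

The procedure $\mathrm{Cover}(Y,p)$ repeatedly calls the oracle with unit weights on the uncovered points of $Y$. It keeps the returned set if this covers at least $p/(2\ell)$ new points of $Y$, and otherwise stops. It thus keeps at most $2\ell|Y|/p$ cheap sets, and leaves fewer than $p/2$ points of $U\cap Y$ uncovered.

The *degree* of $y\in U$ is the number of pairs $(x,y)$ with $x\in U$. For some $d\ge1$, the set $S$ of points with degree in $[d,2d)$ satisfies $d|S|=\Omega(m/\log n)$. Guess $b=|S|$, run $\mathrm{Cover}(X,b)$, and let $W$ be the union of the kept sets. Then $|S\cap W|\ge b/2$. Define
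$$N(x)=\{y\in W:(x,y)\text{ is a pair}\},\qquad e=\sum_{x\in U}|N(x)|.$$

*First candidate.* Call the oracle with weights $|N(x)|$, and add the best of the sets covering $W$. The union collects at least $v_1=eb/(2\ell^2n)$ pairs.

*Second candidate.* Let $p(x)=|N(x)\cap S|$ and $m'=bd/2$. Then $\sum_{x\in U}p(x)\ge m'$, so some $x\in U$ satisfies
$$p(x)\ge\frac{m'}{2u}+\frac{m'\,|N(x)|}{2e}.$$
Guess $x$ and $p(x)$, and run $\mathrm{Cover}(N(x),p(x))$. The kept sets cover at least $p(x)/2$ points of $S$. Hence one of them, say $A$, contains at least
$$\frac{p(x)^2}{4\ell|N(x)|}\ge\frac{m'^2}{16\ell ue}$$
points of $S$. Guess $A$, weight each point by the number of pairs from it into $A$, and call the oracle. Together with $A$, the result collects at least $v_2=dm'^2/(16\ell^2ue)$ pairs.

Both candidates have length at most $6B$, and $v_1v_2=\tilde\Omega(m^3/(nu))$. Return the better one. □

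If the optimum is sparse, we merge nearby points until it becomes dense. This is affordable because only the few pairs that we finally keep have to be reconnected. Put $\tau=n^{1/3}$ and fix $\epsilon>0$.

**Lemma 15** *For each fixed integer $j\ge0$ there is a randomized polynomial-time algorithm with the following guarantee. Suppose a set $U$ of length at most $B$ collects a family $\mathcal H$ of at most $\tau n^{j\epsilon}$ pairs, of total profit $\Pi$. Then with high probability the algorithm finds a set of length $\tilde O(B)$ that collects profit $\tilde\Omega(\Pi/(\tau n^\epsilon))$.*

**Proof:** If $|\mathcal H|\le\tau$, it suffices to take the most profitable pair whose ends are within distance $B$. This settles $j=0$, and we continue by induction.

Round the profits down to powers of two. Pairs of profit below $\Pi/(2n^2)$ contribute at most $\Pi/2$. So one profit class carries an $\Omega(1/\log n)$ fraction of the profit of $\mathcal H$. Guess this class, discard all other pairs, and treat the profits as equal to one. Guess the size $m$ of what remains of $\mathcal H$. As above, we may assume $m>\tau$.

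Apply Fact C with $\lambda=\tau B/m$, and choose a representative in each cluster. Let $U'$ be the set of representatives of the clusters that meet $U$. Count the separated edges of a minimum spanning tree of $U$. By Markov's inequality, with probability at least $1/2$,
$$|U'|=O(m\log n/\tau).$$
In that event $U'$ has length at most $2(B+\lambda|U'|)=O(B\log n)$.

Form a new instance on the representatives. The profit of $(x,y)$ is the number of old pairs from the cluster of $x$ to the cluster of $y$. The image of $\mathcal H$ has profit at least $m$. So it contains a subfamily $\mathcal H'$ of profit $\Omega(m/\log n)$ within a single profit class, which we guess. There are two cases, and we try both.

- If $|\mathcal H'|\le m/n^\epsilon$, apply the algorithm for $j-1$.
- Otherwise apply Lemma 14 to the pairs of that class. The loss is a factor $\tilde O\big(\sqrt{n|U'|/|\mathcal H'|}\big)=\tilde O\big(\sqrt{n^{1+\epsilon}/\tau}\big)\le\tilde O(\tau n^\epsilon)$.

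Either way we obtain a set of representatives, of length $\tilde O(B)$, that accounts for $\tilde\Omega(m/(\tau n^\epsilon))$ old pairs. Keep $\lceil m/\tau\rceil$ of these pairs, or all of them if there are fewer, and add their ends to the set. The length grows by at most $2\lambda\lceil m/\tau\rceil\le4B$.

The recursion has constant depth, so the running time is polynomial and the hidden factors are polylogarithmic. Repetition makes the failure probability small. □

**Proof of Theorem 3:** Merge identical pairs by adding their profits, so that $h\le n^2$. We verify the hypothesis of Lemma 8.

Suppose a tree of cost at most $B'$ connects $k$ pairs. Guess one of its terminals, and let $X$ be the shortest-path metric on the terminals within distance $B'$ of it. The terminals of the tree form a set of length at most $2B'$. Lemma 15, with $j=\lceil2/\epsilon\rceil$, gives a set of length $\tilde O(B')$ that collects $\tilde\Omega(k/n^{1/3+\epsilon})$ pairs.

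Cut a tour of this set into polylogarithmically many segments of length at most $B'$. Take the two segments that together collect the most pairs, and join them at cost at most $2B'$. Lemma 8 now applies with $\gamma=4$ and $\rho=\tilde O(n^{1/3+\epsilon})$. Rescaling $\epsilon$ absorbs the logarithmic factors. □

## 8 Discussion and open problems

With node costs, the prize-collecting problem has a logarithmic ratio. Under randomized ETH, requiring $k$ pairs raises the best ratio to $h^{1/4}$, and imposing a budget raises it to $h^{1/3}$, up to a factor $h^{\epsilon}$ for every fixed $\epsilon>0$.

Three questions remain open.

- The exponents for edge costs are not determined here. In our reduction a terminal is adjacent, at no cost, to many expensive labels. With edge costs those labels would be joined to one another for free.
- Our BGST algorithms use the budget factor $1+\delta$, and we do not know how to remove it.
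- We do not know whether Theorem 2 holds on graphs of size $h^{O(1)}$, or under the assumption $\mathrm P\ne\mathrm{NP}$ alone.

## A Proof of Lemma 8

**Proof:** Round the profits down to powers of two. Pairs of profit below $\mathrm{OPT}/(2h)$ contribute at most half of the optimum. So one profit class carries an $\Omega(1/\log h)$ fraction of it. Guess this class and discard the other pairs.

Let $k$ be the number of remaining pairs that the optimum connects, and ignore its components that connect none. Put $\beta=\delta B/\gamma$. We run the procedures of both cases below and keep the better result.

*Case 1: at least $k/2$ pairs lie in components of cost more than $\beta$.* There are at most $\gamma/\delta$ such components, so one of them connects $\Omega(\delta k)$ pairs. Split a spanning tree of it by Lemma 4, with $\lambda=\beta/4$, into $O(1/\delta)$ subtrees. Two of these, possibly equal, together contain both ends of $\Omega(\delta^3k)$ pairs.

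Guess their tops and buy a cheapest path between them, which costs at most $B$. Set the costs on this path to zero; an edge-cost instance remains an edge-cost instance. The path and the two subtrees now form a connected set of cost at most $\beta$. The given algorithm, with $B'=\beta$, therefore connects $\Omega(\delta^3k/\rho)$ pairs at an additional cost of at most $\delta B$.

*Case 2: at least $k/2$ pairs lie in components of cost at most $\beta$.* Define the *type* of such a component as the largest power of two $t\le2h$ for which its cost is at most $\beta/t$. There are at most $2t\gamma/\delta$ components of type $t$. Indeed, either each of them costs more than $\beta/(2t)$, or $t>h$.

Guess a type $t$ whose components connect $k'=\Omega(k/\log h)$ pairs. Run the given algorithm $t$ times with $B'=\beta/t$, removing the connected pairs after each run. The total cost is at most $\delta B$.

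As long as fewer than $k'/2$ pairs have been removed, some component of type $t$ still connects at least $\delta k'/(4t\gamma)$ pairs. The next run gains at least a $1/\rho$ fraction of that number. Hence the $t$ runs together connect $\Omega(\delta k'/\rho)$ pairs. □
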